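\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\fC{\mathfrak{C}}
\def\fS{\mathfrak{S}}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\N{\mathbb{N}}
\def\T{\mathbb{T}}
\def\diff{\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\title{The Exact Price of Non-Adaptive Sampling in\\ Entropy-Regularized Markov Decision Processes}
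\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meunier, Reisinger and Zhang showed that multilevel Monte Carlo (MLMC) estimates the optimal Q-function of an entropy-regularized Markov decision process with Polish state and action spaces at polynomial cost, provided that $\gamma L<1$. Here $\gamma$ is the discount factor and $\log L$ is the range of the values divided by the regularization parameter. Their estimators are non-adaptive: all samples can be drawn before any cost is inspected.

We determine how far any such estimator can be improved. For every discount factor and every regularization parameter, the minimax complexity of non-adaptive estimation to accuracy $\eps$ is $\eps^{-\max\{2,p\}}$ up to logarithmic factors, where $p=p(\gamma,L)$ is given by an explicit formula. One has $p=1$ exactly when $\gamma L\le1$, and $p$ tends to infinity as the regularization vanishes. More generally, if costs may be inspected in $R$ rounds, then the complexity is $\eps^{-\max\{2,p/R\}}$, with no logarithmic factors when $p<2R$. The lower bound $\eps^{-p/R}$ holds even if the dynamics are known. The upper bounds do not depend on the state and action spaces.
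\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to estimate the optimal Q-function of a Markov decision process (MDP) at one state-action pair, using a generative model. With arbitrary action spaces and no regularity this is impossible, since the best action may never be found. Entropy regularization replaces the minimum over actions by an integral, and so brings the task within reach of Monte Carlo (MC) methods.

Meunier, Reisinger and Zhang \cite{MRZ} used this fact to build a family of multilevel Monte Carlo (MLMC) estimators whose complexity does not depend on the state and action spaces. Their best estimator reaches accuracy $\eps$ with $\mathcal O(\eps^{-\kappa})$ samples, for an exponent $\kappa>2$. The guarantee requires a contraction condition $\gamma L<1$, which holds only under strong regularization or strong discounting.

All estimators in \cite{MRZ} share one feature. They fix the shape of a sampling tree, fill it with actions from the reference measure and states from the transition kernel, and use the costs only to compute the output. This is convenient, because the costs can be evaluated in one parallel batch and the same samples serve many cost functions. It also raises two questions. Is some condition like $\gamma L<1$ necessary for estimators of this kind? And what is the best exponent that a better choice of levels, sample sizes or debiasing scheme could give?

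We answer both questions by finding the optimal exponent for all parameter values. We also find how it decreases when the estimator may stop a fixed number of times to look at the costs.

\subsection{Outline of Main Results}

We first describe the results informally. Section \ref{sec:main} contains the definitions and exact statements.

\paragraph{The Critical Exponent.}
Let $\gamma$ be the discount factor, $\tau$ the regularization parameter and $[c_{\min},c_{\max}]$ the range of the cost. Put
\begin{equation}\label{eq:lambda}
\lambda\coloneqq\frac{c_{\max}-c_{\min}}{\tau(1-\gamma)},\qquad L\coloneqq e^{\lambda},\qquad
F(x)\coloneqq\log\frac{x}{1-e^{x-\lambda}}\quad(0<x<\lambda).
\end{equation}
Thus $L$ is the Lipschitz constant in \cite[Theorems 2.1 and 2.3]{MRZ}. Our results are governed by
\begin{equation}\label{eq:p}
p\coloneqq 1+\sup_{0<x\le\gamma y,\; y<\lambda}\ \frac{(y-x+\log\gamma)_+}{F(y)-F(x)}.
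\end{equation}
This number has a probabilistic meaning. Along a trajectory generated by the reference measure, let $W_n$ be the likelihood ratio of the optimal policy after $n$ steps. Then $\gamma^nW_n$ is bounded in $L^{p/(p-1)}$, uniformly over $n$ and over all MDPs (Theorem \ref{thm:moment}), and this fails for every larger exponent.

\paragraph{A Lower Bound.}
We say that an estimator uses $R$ rounds if it evaluates the cost function in $R$ batches. The estimators of \cite{MRZ} use one round.
\begin{itemize}
\item Every estimator with $R$ rounds needs $\Omega(\eps^{-\max\{2,p/R\}})$ samples (Theorem \ref{thm:lower}). For fixed $\gamma$, the exponent $p$ grows like $1/\tau$ as $\tau\to0$. Hence no refinement of non-adaptive MLMC has an exponent that stays bounded as the regularization decreases.
\end{itemize}

\paragraph{A Matching Estimator.}
We represent the error of a rough value estimate by a branching process, whose moments are controlled by those of $\gamma^nW_n$. We then use the $R$ rounds to split the realizations whose weight becomes large.
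\begin{itemize}
\item The resulting estimator needs $\mathcal O(\eps^{-2})$ samples if $p<2R$, and $\eps^{-p/R}$ samples up to logarithmic factors otherwise (Theorem \ref{thm:upper}). No contraction condition is required.
\item An unbiased non-adaptive estimator with bounded variance and bounded expected cost exists if $p<2$, and does not exist if $p>2$ (Corollary \ref{cor:main}).
\end{itemize}
Table \ref{tab:summary} compares these bounds with earlier ones.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Result} & \textbf{Actions} & \textbf{Rounds} & \textbf{Condition} & \textbf{Complexity}\\
\hline
Grill et al.\ \cite{Grill} & finite & unrestricted & none & $\widetilde{\mathcal O}(\eps^{-4})$\\
\hline
Dam \cite{Dam} & finite & unrestricted & none & $\widetilde{\mathcal O}(\eps^{-3})$\\
\hline
Meunier et al.\ \cite{MRZ} & Polish & $1$ & contraction & $\mathcal O(\eps^{-\kappa})$, $\kappa>2$\\
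\hline
Theorems \ref{thm:lower} and \ref{thm:upper} & Polish & $R$ & $p<2R$ & $\Theta(\eps^{-2})$\\
\hline
Theorems \ref{thm:lower} and \ref{thm:upper} & Polish & $R$ & $p\ge2R$ & $\widetilde\Theta(\eps^{-p/R})$\\
\hline
\end{tabular}
\caption{Sample complexity of estimating one optimal value of an entropy-regularized MDP with a general state space. A tilde hides powers of $\log(1/\eps)$.}
\label{tab:summary}
\end{table}

\subsection{Most Related Works}

\paragraph{Monte Carlo Methods for MDPs.}
Sparse sampling \cite{Kearns} has a complexity that is independent of the state space and quasi-polynomial in $1/\eps$. For finitely many actions, multilevel fixed-point iterations make it polynomial \cite{Beck}. The closest work to ours is \cite{MRZ}, which combines such iterations with the debiasing method of \cite{BG}. Its exponent has the form $\kappa=\log(CM)/\log(1/\Lambda_M)$ with $C>1$ and $M^{-1/2}<\Lambda_M<1$, so it always exceeds $2$. That paper proves no minimax lower bound. Belomestny \cite{Belomestny} recently found exact exponents for fully adaptive planning in unregularized MDPs with finitely many actions and regular dynamics on $[0,1]^d$.

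\paragraph{Entropy-Regularized MDPs.}
For finitely many actions, SmoothCruiser \cite{Grill} linearizes the soft-Bellman operator around a rough estimate and has exponent $4$. A second-order expansion lowers this to $3$ \cite{Dam}. Both results allow noisy rewards and hold with high probability. Both methods draw actions from an estimated optimal policy, so they are adaptive. We take from them the idea of expanding around a rough estimate. Sharp bounds for learning a regularized policy in a finite MDP are given in \cite{Liu}; they grow with the number of state-action pairs.

\paragraph{Limited Adaptivity.}
Separations between batch and adaptive reinforcement learning are known under linear function approximation \cite{Zanette,Johnson}. They concern the dependence on the dimension of the features. Our lower bound shows that each round uncovers only a limited part of a hidden chain, a method familiar from parallel optimization \cite{Nemirovski}. We know of no earlier determination of the accuracy exponent for non-adaptive or batched estimation in the setting of \cite{MRZ}.

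\paragraph{Probabilistic Tools.}
Our estimator uses four known devices: branching representations of nonlinear equations \cite{McKean,HL}, the Poisson estimator of an exponential \cite{Beskos}, multilevel splitting \cite{Glasserman}, and the MLMC allocation of samples \cite{Giles}. Theorem \ref{thm:moment} is a discounted relative of the reverse H\"older inequalities for exponentials of BMO martingales \cite{Kazamaki}. It is proved with an extremal concave function, in the manner of the Bellman function method \cite{Vasyunin}.

\subsection{Notation and Paper Structure}

We write $\N=\{0,1,\dots\}$, $\N^*=\N\setminus\{0\}$ and $Pv(s,a)=\int v(s')P(\diff s'|s,a)$. The letter $C$ denotes a finite positive constant that may change from line to line. It depends only on $\gamma,\tau,c_{\min},c_{\max}$ and $R$.

Section \ref{sec:main} states the results. Section \ref{sec:lower} proves the lower bound, Section \ref{sec:moment} the moment bound, and Section \ref{sec:upper} the upper bound. Two elementary proofs are deferred to Appendix \ref{app}.

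\section{Main Results}\label{sec:main}

\subsection{Formulation of Regularized MDPs and Rounds of Sampling}

Fix $\gamma\in(0,1)$, $\tau>0$ and $c_{\min}<c_{\max}$. We consider all MDPs that satisfy the following assumption.

\begin{assumption}\label{ass}
The spaces $\cS$ and $\cA$ are Polish, $P$ is a Markov kernel from $\cS\times\cA$ to $\cS$, $\mu$ is a probability measure on $\cA$, and $c:\cS\times\cA\to[c_{\min},c_{\max}]$ is measurable.
\end{assumption}

The optimal value functions of the MDP regularized by $\tau\operatorname{KL}(\cdot|\mu)$ solve
\begin{equation}\label{eq:bellman}
Q^\star=c+\gamma PV^\star,\qquad V^\star(s)=-\tau\log\int_\cA e^{-Q^\star(s,a)/\tau}\mu(\diff a);
\end{equation}
see \cite[Appendix B]{Kerimkulov}. The induced map on $V^\star$ is a $\gamma$-contraction in the supremum norm, so \eqref{eq:bellman} has exactly one bounded measurable solution. We use nothing else about the control problem.

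An estimator receives a pair $(s,a)$ and returns an approximation of $Q^\star(s,a)$. It knows $\cS$, $\cA$ and the four fixed parameters, and it may be randomized. It has three oracles: an independent draw from $\mu$, an independent draw from $P(\cdot|s',a')$, and an evaluation of $c(s',a')$, at pairs $(s',a')$ of its choice. Each call counts as one sample.

\begin{definition}[Rounds]\label{def:rounds}
An estimator \emph{uses $R$ rounds} if it evaluates $c$ in at most $R$ finite batches, where all pairs of a batch are chosen before any cost in that batch is revealed. Calls to $\mu$ and $P$ may be made at any time. An estimator that uses one round is \emph{non-adaptive}.

We denote by $\fC_R(\eps)$ the infimum of all $N$ for which some estimator with $R$ rounds has $L^2$ error at most $\eps$ and uses at most $N$ samples in expectation, for every MDP satisfying Assumption \ref{ass} and every $(s,a)$.
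\end{definition}

Our non-adaptive upper bounds are attained in a narrower class.

\begin{definition}[Tree Estimators]
A \emph{sampling tree} is a finite rooted tree whose layers alternate between states and actions. Each child of a state is a fresh draw from $\mu$. Each child of an action $a'$ taken at $s'$ is a fresh draw from $P(\cdot|s',a')$. A \emph{tree estimator} first draws the shape of a sampling tree, from a law that depends neither on the MDP nor on the root. It then fills the tree, evaluates $c$ at the action nodes, and returns a measurable function of these data and its internal randomness.
\end{definition}

\begin{remark}[The MLMC framework]\label{rem:framework}
Tree estimators are non-adaptive. With a fixed initial guess, the iterative, MLMCb and MLMCu estimators of \cite{MRZ} are tree estimators. So is the general estimator of \cite[Definition 2.3]{MRZ}, for every admissible operator that reads a number of actions determined by its sample-size variable $K^\theta$. This remains true under any deterministic or independently randomized choice of levels and sample sizes.
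\end{remark}

\subsection{The Critical Exponent and a Moment Bound}

The following properties of the exponent \eqref{eq:p} are proved in Appendix \ref{app}.

\begin{proposition}\label{prop:p}
\begin{enumerate}[(i)]
\item $p=1$ if and only if $\gamma L\le1$. If $\gamma L>1$, the supremum in \eqref{eq:p} is attained.
\item If $L\le4e^{3/2}\approx17.9$, then $p<2$ for every $\gamma\in(0,1)$.
\item Let $p_0\coloneqq\dfrac{c_{\max}-c_{\min}}{\tau\log(1/\gamma)}$. Then $p\le1+p_0$, and $p/p_0\to1$ as $\tau\to0$ with the other parameters fixed.
\end{enumerate}
\end{proposition}

The density of the optimal policy with respect to $\mu$ is $w(s,a)\coloneqq e^{(V^\star(s)-Q^\star(s,a))/\tau}$. It satisfies $L^{-1}\le w\le L$ and $\int w(s,a)\mu(\diff a)=1$. Starting from $S_0=s$, draw $A_t\sim\mu$ and $S_{t+1}\sim P(\cdot|S_t,A_t)$, and let
\[
W_n\coloneqq\prod_{t=0}^{n-1}w(S_t,A_t).
\]

\begin{theorem}\label{thm:moment}
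Let $q\coloneqq p/(p-1)\in(1,\infty]$. Then $\|\gamma^nW_n\|_{L^q}\le C$ for every MDP satisfying Assumption \ref{ass}, every $s\in\cS$ and every $n\in\N$.
\end{theorem}

The proof is in Section \ref{sec:moment}. Remark \ref{rem:sharp} shows that $q$ cannot be increased.

\subsection{Sample Complexity with a Given Number of Rounds}

\begin{theorem}\label{thm:lower}
For every $R\in\N^*$ and all sufficiently small $\eps>0$,
\[
\fC_R(\eps)\ge C^{-1}\eps^{-\max\{2,\,p/R\}}.
\]
If $p>1$, the bound $C^{-1}\eps^{-p/R}$ holds even when $P$ and $\mu$ are known and only evaluations of $c$ are counted. The bound $C^{-1}\eps^{-2}$ holds without any restriction on rounds.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $R\in\N^*$ and all sufficiently small $\eps>0$,
\[
\fC_R(\eps)\le
\begin{cases}
C\eps^{-2}, & p<2R,\\
C\eps^{-p/R}\big(\log(1/\eps)\big)^{C}, & p\ge2R.
\end{cases}
\]
For $R=1$ these bounds are attained by tree estimators.
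\end{theorem}

The two theorems are proved in Sections \ref{sec:lower} and \ref{sec:upper}. The next corollary is proved at the end of Section \ref{sec:upper}.

\begin{corollary}\label{cor:main}
\begin{enumerate}[(i)]
\item The least number of rounds with complexity $\eps^{-2+o(1)}$ is $\lceil p/2\rceil$.
\item If $p<2$, there is an unbiased tree estimator of $Q^\star(s,a)$ whose variance and expected number of samples are bounded uniformly over all MDPs satisfying Assumption \ref{ass} and all $(s,a)$. If $p>2$, no non-adaptive estimator has these properties.
\end{enumerate}
\end{corollary}

\begin{remark}[The condition $\gamma L<1$]
By Proposition \ref{prop:p}(i), the condition $\gamma L<1$ describes, up to its boundary, the regime $p=1$ in which the discounted likelihood ratios are bounded. It is not needed for polynomial complexity, which tree estimators achieve for all parameters. The Monte Carlo rate does need a condition, and the threshold is $p=2$. By Proposition \ref{prop:p}(ii) this threshold allows $L=17$ at every discount factor, whereas $\gamma L<1$ forces $L\to1$ as $\gamma\to1$.
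\end{remark}

\begin{remark}[An example]
Take costs in $[0,1]$, $\gamma=0.9$ and $\tau=1$, so that $\lambda=10$. The point $(x,y)=(5.3,7)$ in \eqref{eq:p} gives $p>5.9$. Every estimator in Remark \ref{rem:framework} therefore needs $\Omega(\eps^{-5.9})$ samples in the worst case. Two rounds still need $\Omega(\eps^{-2.9})$.
\end{remark}

\paragraph{Normalization.}
Replacing $c$ by $(c-c_{\min})/\tau$ and $\tau$ by $1$ changes $Q^\star$ by a known affine map and leaves $\lambda$ and $w$ unchanged. In all proofs we therefore assume that
\[
\tau=1,\qquad 0\le c\le b\coloneqq(1-\gamma)\lambda,\qquad\text{and hence}\qquad 0\le V^\star,Q^\star\le\lambda.
\]

\section{Proof of the Lower Bound}\label{sec:lower}

\subsection{Construction of the Hard Instances}

Assume that $p>1$, and let $(x,y)$ attain the supremum in \eqref{eq:p}. Set
\[
m\coloneqq\frac{e^{-y}-e^{-\lambda}}{e^{-x}-e^{-\lambda}}\in(0,1),\qquad
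\nu\coloneqq\frac{x}{\gamma y}\in(0,1],\qquad
\Phi(v)\coloneqq-\log\big(me^{-\gamma\nu v}+(1-m)e^{-\lambda}\big).
\]
The function $\Phi$ is increasing and concave, maps $[0,\lambda]$ into itself, and satisfies $\Phi(y)=y$. Its slope at $y$ is
\[
\sigma\coloneqq\Phi'(y)=\gamma\nu m\,e^{y-x}=\frac xy\cdot\frac{1-e^{y-\lambda}}{1-e^{x-\lambda}}=e^{-(F(y)-F(x))}\in(0,1).
\]
The choice of $(x,y)$ means that $\gamma e^{y-x}=\sigma^{1-p}$. Consequently
\begin{equation}\label{eq:mnu}
m\nu=\sigma^{p}.
\end{equation}
In the instances below, each step along a hidden chain multiplies the chance of staying on it by $m\nu$, but multiplies the influence on the root value only by $\sigma$.

Let $\cA=\T=\mathbb R/\mathbb Z$ with the uniform measure $\mu$. Let $\cS$ be the disjoint union of a point $o$ and the spaces $(\T^2)^k$, $k\in\N$. We regard states other than $o$ as words $(a_1,u_1,\dots,a_k,u_k)$. From $o$, every action leads to the empty word. From a word $s$, action $a$ leads to the word $(s,a,U)$, with $U$ uniform on $\T$. These dynamics are common to all instances.

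The cost depends on a hidden sequence $z=(z_i,z_i')_{i\ge1}$ in $\T^2$. Call the letter $a_i$ a \emph{miss} if it lies outside the arc $z_i+[0,m)$, and call $u_i$ a miss if it lies outside $z_i'+[0,\nu)$. For $n\in\N\cup\{\infty\}$ define $c_{z,n}(o,\cdot)=0$. For a word $s$ with $k$ pairs, put $a_{k+1}=a$ and
\[
c_{z,n}(s,a)\coloneqq
\begin{cases}
b, & \text{if the first miss in $a_1,u_1,\dots,a_k,u_k,a_{k+1}$ is a letter $a_i$ with $i\le n$},\\
0, & \text{otherwise}.
\end{cases}
\]
Let $Q_{z,n}^\star$ be the corresponding optimal Q-function.

\begin{lemma}\label{lem:gap}
For all $z$, $n\in\N$ and $a\in\cA$, we have $Q_{z,\infty}^\star(o,a)-Q_{z,n}^\star(o,a)\ge\gamma y\sigma^n$.
\end{lemma}

\begin{proof}
Consider the cost $c_{z,n}$ with $n\le\infty$. After a word that contains a miss, the cost is constant forever. Such a word has value $\lambda$ if its first miss is some $a_i$ with $i\le n$, and value $0$ otherwise. A word without a miss and with $k\ge n$ pairs has value $0$.

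Assign a common value $v_k$ to the words with $k$ pairs and no miss. Suppose $k<n$. At such a word, a set of actions of measure $1-m$ gives a miss and has Q-value $b+\gamma\lambda=\lambda$. The other actions have Q-value $\gamma\nu v_{k+1}$. Thus \eqref{eq:bellman} reduces to $v_k=\Phi(v_{k+1})$. By uniqueness of the bounded solution, $v_0=y$ if $n=\infty$, and $v_0=\Phi^n(0)$ if $n<\infty$.

Concavity gives $y-\Phi(v)\ge\sigma(y-v)$, so $y-\Phi^n(0)\ge\sigma^ny$. Finally, $Q^\star(o,a)=\gamma v_0$.
\end{proof}

\subsection{Analysis of the Progress in Each Round}

Let $\operatorname{prog}(s)$ be the largest $j$ such that $s$ has at least $j$ pairs and its first $j$ pairs contain no miss. Put $\operatorname{prog}(o)=0$. Write $z_{\le t}=(z_i,z'_i)_{i\le t}$. Two facts follow directly from the definitions.
\begin{enumerate}[(P1)]
\item The function $c_{z,t}$ and the set $\{s:\operatorname{prog}(s)<t\}$ depend on $z$ only through $z_{\le t}$.
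\item If $\operatorname{prog}(s)<t$, then $c_{z,n}(s,a)=c_{z,t}(s,a)$ for all $a$ and all $t\le n\le\infty$.
\end{enumerate}

Fix an estimator with $R$ rounds that evaluates $c$ at most $N$ times in expectation on every instance, and run it at a pair $(o,a)$. Since the dynamics are fixed, we may collect its internal randomness and the randomness of its calls to $\mu$ and $P$ in one seed $\omega$. Each batch is then a function of $\omega$ and the costs revealed earlier. Let all $z_i,z_i'$ be uniform, mutually independent and independent of $\omega$.

\begin{lemma}\label{lem:progress}
For every $d\in\N^*$, the outputs on $c_{z,\infty}$ and on $c_{z,Rd}$ agree with probability at least $1-N(m\nu)^d$.
\end{lemma}

\begin{proof}
Let $\mathcal B_1,\dots,\mathcal B_R$ be the batches in the run on $c_{z,\infty}$. Let $\cG_j$ be the event that, for each $i\le j$, all states in $\mathcal B_i$ have progress less than $id$. In particular $\cG_0$ is the sure event.

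We claim that $\cG_j$ is determined by $(\omega,z_{\le jd})$, and that on $\cG_j$ the answers to the first $j$ batches are determined by $(\omega,z_{\le jd})$. This is clear for $j=0$. If it holds for $j$, then on $\cG_j$ the batch $\mathcal B_{j+1}$ is determined by $(\omega,z_{\le jd})$. Facts (P1) and (P2) with $t=(j+1)d$ then give the claim for $j+1$.

A fixed word has progress at least $(j+1)d$ only if its pairs with indices $jd+1,\dots,(j+1)d$ contain no miss. Given $(\omega,z_{\le jd})$, this has probability at most $(m\nu)^d$. A union bound gives
\[
\bP(\cG_j\setminus\cG_{j+1})\le(m\nu)^d\,\E|\mathcal B_{j+1}|,\qquad\text{so}\qquad \bP(\cG_R)\ge1-N(m\nu)^d.
\]
On $\cG_R$, fact (P2) shows that $c_{z,Rd}$ gives the same answers in every round, and hence the same output.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p>1$, and suppose that the estimator above has $L^2$ error at most $\eps$ on every instance. Let $d$ be the largest integer with $\gamma y\sigma^{Rd}\ge3\eps$. For small $\eps$ we have $d\ge1$. When the two outputs in Lemma \ref{lem:progress} agree, Lemma \ref{lem:gap} shows that their squared errors add up to at least $9\eps^2/2$. The expectation of this sum is at most $2\eps^2$, so the outputs agree with probability at most $4/9$. By Lemma \ref{lem:progress}, \eqref{eq:mnu} and the maximality of $d$,
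\[
N\ge\frac59\,\sigma^{-pd}\ge\frac59\,\sigma^p\Big(\frac{\gamma y}{3\eps}\Big)^{p/R}.
\]

The bound $C^{-1}\eps^{-2}$, for any $p$, is the classical one for a Bernoulli mean. Take a single action and a state $o$ of zero cost. From $o$, move with probability $\frac12\pm\zeta$ to an absorbing state of cost $b$, and otherwise to an absorbing state of cost $0$. Let $\zeta=4\eps/(\gamma\lambda)\le1/4$. The two values of $Q^\star$ at $o$ are $\gamma\lambda/2\pm4\eps$. Take any estimator with error at most $\eps$ and at most $N$ expected samples. Stop it if it asks for more than $16N$ samples, and otherwise compare its output with $\gamma\lambda/2$. By Markov's inequality, this test finds the sign with probability at least $7/8$ from at most $16N$ Bernoulli variables. Each variable contributes a KL divergence of at most $C\zeta^2$. Pinsker's inequality gives $N\ge C^{-1}\zeta^{-2}$.
\end{proof}

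\begin{remark}[Sharpness of Theorem \ref{thm:moment}]\label{rem:sharp}
Under $c_{z,\infty}$, a trajectory from the empty word has no miss in $n$ steps with probability $\sigma^{pn}$. On this event $\gamma^nW_n=\sigma^{(1-p)n}$. Hence $\|\gamma^nW_n\|_{L^{q'}}\to\infty$ for every $q'>p/(p-1)$.
\end{remark}

\begin{remark}[Finite action spaces]
The argument applies to any $(m,\nu)\in(0,1)\times(0,1]$, with $y$ the fixed point of the contraction $\Phi$ and $\sigma=\Phi'(y)$. It gives the exponent $\log(m\nu)/(R\log\sigma)$, which is continuous in $(m,\nu)$. For rational $m$ and $\nu$, the circle can be replaced by a finite cyclic group. Thus, for $p>1$, every exponent below $p/R$ is already forced by some finite action space with uniform $\mu$.
\end{remark}

\section{Proof of the Moment Bound}\label{sec:moment}

If $p=1$, then $\gamma w\le\gamma L\le1$ and Theorem \ref{thm:moment} is trivial. Assume that $p>1$. We construct a function $\chi$ for which $(\gamma^nW_n)^q\chi(V^\star(S_n))$ is a supermartingale. Transitions average $V^\star$, while actions average $e^{-Q^\star}$, so two different concavity properties are needed.

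\subsection{An Extremal Pair of Functions}

Let $\alpha\coloneqq q-1=1/(p-1)$, and define
\[
h(x)\coloneqq e^{\alpha x}(1-e^{x-\lambda})\quad(0\le x\le\lambda),\qquad G(x)\coloneqq h(x)/x\quad(0<x\le\lambda).
\]
Since $G(x)=e^{\alpha x-F(x)}$ on $(0,\lambda)$ and $G(\lambda)=0$, the definition \eqref{eq:p} gives
\begin{equation}\label{eq:star}
\gamma^{\alpha}G(y)\le G(x)\qquad\text{for all }0<x\le\gamma y,\ y\le\lambda.
\end{equation}
Equality holds at a maximizer of \eqref{eq:p}. So $G$ increases somewhere, that is, $\alpha-F'$ is positive somewhere. The function
\begin{equation}\label{eq:Fprime}
F'(x)=\frac1x+\frac1{e^{\lambda-x}-1}
\end{equation}
is strictly convex and tends to infinity at $0$ and at $\lambda$. Hence $\alpha-F'$ has exactly two zeros $x_1<x_2$. The function $G$ decreases from $+\infty$ on $(0,x_1]$, increases on $[x_1,x_2]$ and decreases on $[x_2,\lambda]$.

Let $\beta\coloneqq G(x_2)>0$, and let $x_0\in(0,x_1)$ be the point with $G(x_0)=\beta$. Then $h(x)\le\beta x$ exactly when $x\ge x_0$. On $[0,\lambda]$ define
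\[
\phi(x)\coloneqq\begin{cases}\beta x,& x\le x_2,\\ h(x),& x\ge x_2,\end{cases}
\qquad\qquad
\chi(x)\coloneqq\min\{\beta x,h(x)\}=\begin{cases}\beta x,& x\le x_0,\\ h(x),& x\ge x_0.\end{cases}
\]
Note that $0\le\chi(x)\le\phi(x)\le\beta x$.

\begin{lemma}\label{lem:bellmanfunction}
\begin{enumerate}[(i)]
\item $\phi$ is concave on $[0,\lambda]$.
\item $\psi(z)\coloneqq z^q\chi(-\log z)$ is concave on $[e^{-\lambda},1]$.
\item $\gamma^q\phi(v)\le\chi(t+\gamma v)$ for all $v\in[0,\lambda]$ and $t\in[0,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h'=G+xG'$ and $h''=2G'+xG''$. Since $x_1$ is a local minimum and $x_2$ a local maximum of $G$,
\begin{equation}\label{eq:crit}
h'(x_1)=h(x_1)/x_1,\qquad h''(x_1)\ge0,\qquad h'(x_2)=\beta,\qquad h''(x_2)\le0.
\end{equation}
Moreover $h'(x)=e^{\alpha x}(\alpha-qe^{x-\lambda})$ and $h''(x)=e^{\alpha x}(\alpha^2-q^2e^{x-\lambda})$, and both brackets are decreasing. By \eqref{eq:crit}, $h$ is therefore increasing on $[0,x_2]$ and concave on $[x_2,\lambda]$.

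(i) Both pieces of $\phi$ are concave, and they have the same value and slope at $x_2$.

(ii) Write $x=-\log z$. For $x\ge x_0$, the function $\psi(z)=z-e^{-\lambda}$ is affine. For $x<x_0$, we have $\psi(z)=-\beta z^q\log z$ and
\[
\psi''(z)=\beta z^{q-2}\big(q\alpha x-(2q-1)\big).
\]
The function $h$ solves $h''=(2q-1)h'-q\alpha h$. At $x_1$, this and \eqref{eq:crit} give $q\alpha x_1\le2q-1$. As $x_0<x_1$, the second piece is concave too. Finally, $\psi$ is the minimum of two smooth functions that agree at the junction, so its derivative cannot jump upwards there.

(iii) Put $x=t+\gamma v\in[0,\lambda]$. We have $\gamma^q\phi(v)\le\gamma\beta v\le\beta x$, so it remains to show that $\gamma^q\phi(v)\le h(x)$. We may assume that $v>0$.

Suppose first that $x\le x_2$. With $y=\max\{v,x_2\}$ we have $\phi(v)=vG(y)$ and $\gamma v\le\gamma y$. By \eqref{eq:star} and the monotonicity of $h$ on $[0,x_2]$,
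\[
\gamma^q\phi(v)=\gamma v\,\gamma^\alpha G(y)\le\gamma v\,G(\gamma v)=h(\gamma v)\le h(x).
\]
Suppose next that $x\ge x_2$. Write $x=\gamma v+(1-\gamma)v'$ with $v'=t/(1-\gamma)\in[0,\lambda]$. Since $\phi$ is concave and nonnegative, $h(x)=\phi(x)\ge\gamma\phi(v)\ge\gamma^q\phi(v)$.
\end{proof}

\subsection{The Supermartingale Argument}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Fix a state $s$ and put $v=V^\star(s)$. Let $A\sim\mu$, $S'\sim P(\cdot|s,A)$ and $w=w(s,A)$. Recall that $\E e^{-Q^\star(s,A)}=e^{-v}$. We use $\chi\le\phi$, Jensen's inequality, and parts (i), (iii) and (ii) of Lemma \ref{lem:bellmanfunction} in this order:
\begin{align*}
\E\big[(\gamma w)^q\chi(V^\star(S'))\big]
&\le\E\big[w^q\gamma^q\phi(PV^\star(s,A))\big]
\le\E\big[w^q\chi(Q^\star(s,A))\big]\\
&=e^{qv}\,\E\,\psi\big(e^{-Q^\star(s,A)}\big)\le e^{qv}\psi(e^{-v})=\chi(v).
\end{align*}
Iterating along the trajectory gives
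\begin{equation}\label{eq:super}
\E\big[(\gamma^nW_n)^q\chi(V^\star(S_n))\big]\le\beta\lambda\qquad\text{for all }n.
\end{equation}

The function $\chi$ vanishes at $0$ and $\lambda$, but near these values $w$ is close to $1$ on average. Indeed, $\E w=1$ and $e^{v-\lambda}\le w\le e^v$, so
\[
\E(w-1)_+=\E(1-w)_+\le\min\{e^v-1,\,1-e^{v-\lambda}\}\le\min\{Lv,\,h(v)\}\le C\chi(v).
\]
Hence $\E w^q\le1+qL^{q-1}\E(w-1)_+\le1+C\chi(v)$. Applying this at $S_n$ and using \eqref{eq:super}, we obtain
\[
\E(\gamma^{n+1}W_{n+1})^q\le\gamma^q\big(\E(\gamma^nW_n)^q+C\big).
\]
Since $\gamma^q<1$ and $W_0=1$, these moments are bounded uniformly in $n$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}

\subsection{Sketch of the Analysis and Choice of Parameters}

We estimate $\E V^\star(S)$, where $S$ is either a fixed state or a draw from $P(\cdot|s,a)$. The second case gives $Q^\star(s,a)=c(s,a)+\gamma\E V^\star(S)$. There are three steps. First, a tree estimator of bounded size has a mean $\bar V$ that is uniformly close to $V^\star$. Second, $\bar V-V^\star$ is proportional to the mean of a product $X$ of factors along a branching process, and $X$ has a finite moment of any prescribed order $r\in(1,2]$ with $r<q$. Third, splitting estimates the contribution of the large values of $X$ in $R$ rounds.

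Fix $\bar p\ge2$ with $p<\bar p\le p+2R$, and put
\[
r\coloneqq\frac{\bar p}{\bar p-1}\in(1,2],\qquad \xi\coloneqq\frac{1-\gamma}{12}\Big(1-\frac p{\bar p}\Big)\in\Big(0,\frac1{12}\Big).
\]
Until $\bar p$ is chosen in Section \ref{sec:together}, constants $C$ do not depend on it. With $t=p/\bar p$ we have $1/r=(1-t)+t/q$. Since $\|\gamma^nW_n\|_{L^1}=\gamma^n\le e^{-(1-\gamma)n}$, H\"older's inequality and Theorem \ref{thm:moment} give a constant $C_0\ge1$, depending only on $\gamma$ and $\lambda$, such that
\begin{equation}\label{eq:decay}
\E(\gamma^nW_n)^r\le C_0e^{-12\xi n}
\end{equation}
for all $n$ and all starting states. Finally, set
\begin{equation}\label{eq:params}
\delta\coloneqq\frac{\xi}{22LC_0},\qquad \eta\coloneqq\frac{\delta\xi}{10C_0},\qquad B\coloneqq\frac{2L}{\delta\xi}.
\end{equation}

\subsection{Rough Values and Unbiased Weights}

A \emph{rough estimator of accuracy $\eta$} is a tree estimator $\hat V(s)\in[0,\lambda]$ with $|\E\hat V(s)-V^\star(s)|\le\eta$ for all MDPs and all $s$. We write $\fS(\eta)\ge1$ for a uniform bound on its expected number of samples.

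\begin{lemma}\label{lem:rough}
For every $\eta>0$ there is a rough estimator of accuracy $\eta$ with $\fS(\eta)<\infty$.
\end{lemma}

Plain nested sampling suffices; see Appendix \ref{app}. Fix any rough estimator with the accuracy $\eta$ from \eqref{eq:params}. Define the deterministic measurable functions
\[
\bar V(s)\coloneqq\E\hat V(s),\qquad
\bar w(s,a)\coloneqq e^{\bar V(s)-c(s,a)-\gamma P\bar V(s,a)},\qquad
g(s)\coloneqq\int_\cA\bar w(s,a)\mu(\diff a)-1.
\]
Then $e^{-2\eta}w\le\bar w\le e^{2\eta}w$, and so $|g|\le e^{2\eta}-1\le3\eta$.

\begin{lemma}\label{lem:weights}
There are unbiased tree estimators $\hat w(s,a)$ of $\bar w(s,a)$ and $\hat g(s)$ of $g(s)$, each using at most $C\eta^{-4}\fS(\eta)$ samples in expectation, such that
\[
0\le\hat w\le L,\qquad\|\hat w(s,a)\|_{L^2}\le e^{3\eta}w(s,a),\qquad|\hat g|\le L,\qquad\|\hat g(s)\|_{L^2}\le4\eta.
\]
\end{lemma}

\begin{proof}
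Let $H_1,H_2,\dots$ be independent copies of $\hat V(s)-c(s,a)-\gamma\hat V(S')$, with $S'\sim P(\cdot|s,a)$. They lie in $[-\lambda,\lambda]$ and have mean $\log\bar w(s,a)$. Let $J$ be an independent Poisson variable with mean $2\lambda$. Then
\[
L\prod_{i=1}^{J}\frac{H_i+\lambda}{2\lambda}
\]
lies in $[0,L]$ and has mean $Le^{\E H_1-\lambda}=\bar w(s,a)$. Let $\hat w(s,a)$ be the average of $\lceil L^4/\eta^2\rceil$ independent copies of this variable. Its standard deviation is at most $\eta/L\le\eta w(s,a)$. Hence $\|\hat w\|_{L^2}\le(e^{2\eta}+\eta)w\le e^{3\eta}w$.

Let $\hat g(s)$ be the average of $\lceil L^2/\eta^2\rceil$ independent copies of $\hat w(s,A)-1$, with $A\sim\mu$. It has mean $g(s)$ and standard deviation at most $\eta$. The bound on the number of samples follows by counting.
\end{proof}

\subsection{A Branching Representation of the Error}

A bounded measurable function $D$ satisfies $e^{D}=\int\bar w\,e^{\gamma PD}\diff\mu$ if and only if $\bar V-D$ solves the Bellman equation for $V^\star$. Expanding both exponentials, we see that $D=\bar V-V^\star$ is the only bounded measurable solution of
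\begin{equation}\label{eq:series}
D(s)=g(s)+\sum_{k\ge1}\frac{\gamma^k}{k!}\int_\cA\bar w(s,a)\big(PD(s,a)\big)^k\mu(\diff a)-\sum_{k\ge2}\frac{D(s)^k}{k!}.
\end{equation}

Consider a Galton--Watson tree, called the \emph{skeleton}, in which each node has an independent type $k\in\mathbb Z\setminus\{-1\}$ and $|k|$ children. The types have probabilities
\[
\theta_0=\tfrac56\xi,\qquad\theta_1=1-\xi,\qquad\theta_k=\theta_{-k}=\xi4^{-k}\quad(k\ge2).
\]
The mean number of children is $1-11\xi/18$. So the number $n$ of nodes satisfies $\E n\le2/\xi$.

Give the root the state $S$. At a node with state $s$, use fresh randomness to produce a factor $f$ and the states of the children as follows.
\begin{itemize}
\item Type $0$: set $f=\hat g(s)/(\delta\theta_0)$.
\item Type $k\ge1$: draw $A\sim\mu$ and set $f=\gamma^k\delta^{k-1}\hat w(s,A)/(k!\,\theta_k)$. Draw the states of the children from $P(\cdot|s,A)$. Given $A$, these draws are independent of each other and of $\hat w(s,A)$.
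\item Type $-k$ with $k\ge2$: set $f=-\delta^{k-1}/(k!\,\theta_{-k})$, and give every child the state $s$.
\end{itemize}
Number the nodes $1,\dots,n$ in depth-first order, with parents before children, and let
\[
X\coloneqq f_1f_2\cdots f_n.
\]
Costs affect only the values of the factors and never decide what is sampled. Thus $X$ is a tree estimator.

Let $\cF_j$ be generated by the skeleton, the root state, and everything drawn at nodes $1,\dots,j$, including the states of their children. The state of node $j+1$ is $\cF_j$-measurable.

\begin{proposition}\label{prop:branching}
All factors satisfy $|f_i|\le B$, and for $0\le j\le j'\le n$,
\begin{equation}\label{eq:window}
\E\Big[\prod_{i=j+1}^{j'}|f_i|^r\,\Big|\,\cF_j\Big]\le C_0e^{-\xi(j'-j)}.
\end{equation}
Moreover, $\E V^\star(S)=\E\hat V(S)-\delta\,\E X$.
\end{proposition}

\begin{proof}
The bound $|f_i|\le B$ is clear for types $0$ and $1$. For types $\pm k$ with $k\ge2$, the inequality $4^k/k!\le11$ gives $|f_i|\le11L\delta/\xi=1/(2C_0)$. For type $0$, the conditional $L^2$ norm of $f_i$ is at most $5\eta/(\delta\xi)=1/(2C_0)$. Since $1<r\le2$, every node $i$ of type other than $1$ satisfies
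\begin{equation}\label{eq:other}
\E\big[|f_i|^r\,\big|\,\cF_{i-1}\big]\le\frac1{2C_0}\le\frac{e^{-\xi}}{C_0}.
\end{equation}

A node of type $1$ is followed directly by its only child. So a block of $l$ consecutive nodes of type $1$ follows a trajectory with actions drawn from $\mu$. Given that trajectory, its factors are independent. By Lemma \ref{lem:weights} and $\eta\le\xi$, each has $r$-th moment at most
\[
\big(\gamma e^{3\eta}w/(1-\xi)\big)^r\le e^{10\xi}(\gamma w)^r.
\]
By \eqref{eq:decay}, the product of the $|f_i|^r$ over the block has conditional expectation at most $C_0e^{-\xi l}$, given the $\sigma$-field just before the block.

If the nodes $j+1,\dots,j'$ include $u$ nodes of type other than $1$, the remaining ones form at most $u+1$ blocks. This decomposition is $\cF_0$-measurable. By the tower property, the $u$ factors $1/C_0$ from \eqref{eq:other} leave at most one of the factors $C_0$ from the blocks. This proves \eqref{eq:window}.

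In particular $\E|X|\le C_0$ for every root state. So $\tilde D(s)\coloneqq\delta\,\E X$, computed with root state $s$, is a bounded measurable function. Given the type of the root and the draws made there, the subtrees of its children are independent copies of the construction. Hence type $0$ contributes $g(s)$ to $\tilde D(s)$, type $k\ge1$ contributes $\frac{\gamma^k}{k!}\int\bar w\,(P\tilde D)^k\diff\mu$, and type $-k$ contributes $-\tilde D(s)^k/k!$. Thus $\tilde D$ solves \eqref{eq:series}, and $\tilde D=\bar V-V^\star$.
\end{proof}

\subsection{Splitting in \texorpdfstring{$R$}{R} Rounds}

For $\ell\in\N$ put $\rho_\ell\coloneqq2^{-R(r-1)\ell}$. Since $(r-1)\bar p=r$, we have $\rho_\ell^{-\bar p/R}=2^{r\ell}$.

\begin{proposition}\label{prop:splitting}
There are a number $K$ with $1\le K\le C\xi^{-C}$ and estimators $Y_0,Y_1,\dots$, each using $R$ rounds, such that for all $\ell\in\N$,
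\[
\Big|\E X-\sum_{j=0}^{\ell}\E Y_j\Big|\le K\rho_\ell,\qquad\|Y_\ell\|_{L^2}\le K\rho_\ell,
\]
and $Y_\ell$ uses at most $K\fS(\eta)\rho_\ell^{-\bar p/R}$ samples in expectation. If $R=1$, they are tree estimators.
\end{proposition}

\begin{proof}
Let $I_j=|f_1\cdots f_j|$, with $I_0=1$, and let $I^*=\max_{0\le j\le n}I_j$. Put
\[
Z_\ell\coloneqq X\,\mathbf 1\{2^{R\ell}\le I^*<2^{R(\ell+1)}\},\qquad B_1\coloneqq2C_0B^2/\xi.
\]
Summing \eqref{eq:window} over $j'$ gives
\begin{equation}\label{eq:max}
\E\Big[\max_{j\le j'\le n}\prod_{i=j+1}^{j'}|f_i|^r\,\Big|\,\cF_j\Big]\le\frac{C_0}{1-e^{-\xi}}\le\frac{2C_0}{\xi}.
\end{equation}
Since $I^*\ge\max\{1,|X|\}$, it follows that
\begin{equation}\label{eq:bias}
\Big|\E X-\sum_{j\le\ell}\E Z_j\Big|\le\E\big[I^*\mathbf 1\{I^*\ge2^{R(\ell+1)}\}\big]\le\rho_{\ell+1}\,\E(I^*)^r\le B_1\rho_\ell.
\end{equation}

Fix $\ell$. For $0\le i\le R$ define the stopping time $t_i=\min\{j\le n:I_j\ge2^{i\ell}\}$, with $\min\emptyset=\infty$. Then $0=t_0\le t_1\le\dots\le t_R$, and $Z_\ell=0$ unless $t_R<\infty$. If $t_i<\infty$, then $I_{t_i}\le B2^{i\ell}$. To reach the next threshold, the product must therefore grow by a factor of at least $2^\ell/B$. Markov's inequality and \eqref{eq:max}, applied on each event $\{t_i=j\}$, give
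\begin{equation}\label{eq:survive}
\bP(t_{i+1}<\infty\mid\cF_{t_i})\le B_12^{-r\ell}\le\frac{2B_1}{M}\quad\text{on }\{t_i<\infty\},\qquad\text{where }M\coloneqq\lceil2^{r\ell}\rceil.
\end{equation}

\emph{Construction.} Draw one skeleton and one root state. A \emph{run} is a realization of the draws at all nodes. Generation $1$ consists of $M$ conditionally independent runs. A run of generation $i$ \emph{survives} if $t_i<\infty$. For $i<R$, each survivor of generation $i$ produces $M$ runs of generation $i+1$. Each of these keeps the survivor's draws at nodes $1,\dots,t_i$ and repeats the later nodes with fresh randomness. The costs needed by one generation form one batch, so $R$ rounds suffice. Set
\[
\Sigma_i\coloneqq M^{-i}\sum_{\text{runs of generation }i}Z_\ell,\qquad Y_\ell\coloneqq\Sigma_R.
\]
If $R=1$, no selection takes place and $Y_\ell$ is a tree estimator.

\emph{Mean.} Given the first $i$ generations, the conditional mean of $\Sigma_{i+1}$ is
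\[
M^{-i}\sum_{\text{runs of generation }i}\mathbf 1\{t_i<\infty\}\,\E[Z_\ell\mid\cF_{t_i}].
\]
Each run of generation $i$ is drawn from the conditional law given its history up to $t_{i-1}\le t_i$, and $Z_\ell$ vanishes on $\{t_i=\infty\}$. By the tower property the last display has mean $\E\Sigma_i$. Hence $\E Y_\ell=\E\Sigma_1=\E Z_\ell$, and \eqref{eq:bias} gives the first claim.

\emph{Second moment.} Let $N_i$ be the number of survivors in generation $i$, with $N_0=1$. Given the past, $N_{i+1}$ is a sum of $MN_i$ independent indicators. By \eqref{eq:survive}, its conditional mean is at most $2B_1N_i$. Its conditional second moment is therefore at most $2B_1N_i+4B_1^2N_i^2\le9B_1^2N_i^2$. Thus $\|N_R\|_{L^2}\le(3B_1)^R$. Only survivors contribute to $Y_\ell$, and $|Z_\ell|\le2^{R(\ell+1)}$. Therefore
\[
\|Y_\ell\|_{L^2}\le M^{-R}2^{R(\ell+1)}(3B_1)^R\le(6B_1)^R\rho_\ell.
\]

\emph{Number of samples.} Given $\cF_0$, the expected number of runs is at most $M\sum_{i<R}(2B_1)^i\le M(2B_1)^R$. Given everything drawn before it, a new run uses at most $Cn\eta^{-4}\fS(\eta)$ samples in expectation, by Lemma \ref{lem:weights}. Since $\E n\le2/\xi$, the total is at most $C\xi^{-1}\eta^{-4}(2B_1)^R\fS(\eta)2^{r\ell}$. By \eqref{eq:params}, both $B_1$ and $1/\eta$ are at most $C\xi^{-C}$, so a suitable $K$ exists.
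\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eps<1/e$ and $\eps'=\eps/(4K)$. Let $\ell_*$ be the least integer with $\rho_{\ell_*}\le\eps'$. For each $\ell\le\ell_*$, average
\[
n_\ell\coloneqq\big\lceil(\ell+1)^2(\rho_\ell/\eps')^2\big\rceil
\]
independent copies of $Y_\ell$, and add these independent averages. By Proposition \ref{prop:splitting}, the sum estimates $\E X$ with bias at most $K\eps'$ and variance at most $(K\eps')^2\sum_{\ell}(\ell+1)^{-2}\le2(K\eps')^2$. Its $L^2$ error is thus at most $\eps/2$. Estimate $\E\hat V(S)$ by the average of $\lceil4\lambda^2/\eps^2\rceil$ copies of $\hat V(S)$. By Proposition \ref{prop:branching} and $\delta\le1$, we obtain an estimator of $\E V^\star(S)$ with $L^2$ error at most $\eps$. All copies run in parallel, so it uses $R$ rounds. For $R=1$ it is a tree estimator.

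For $\ell\le\ell_*$ we have $\rho_\ell\ge2^{-R}\eps'$, so the rounding in $n_\ell$ costs only a constant factor. The expected number of samples is therefore at most
\begin{equation}\label{eq:total}
CK^3\,\fS(\eta)\,\eps^{-2}\sum_{\ell=0}^{\ell_*}(\ell+1)^2\rho_\ell^{\,2-\bar p/R}.
\end{equation}
It remains to choose $\bar p$ and the rough estimator.

\emph{Case 1: $R=1$ and $p<2$.} Here splitting is not needed. Take $\bar p=r=2$ and the rough estimator of Lemma \ref{lem:rough}. By Proposition \ref{prop:branching},
\begin{equation}\label{eq:unbiased}
c(s,a)+\gamma\hat V(S)-\gamma\delta X,\qquad S\sim P(\cdot|s,a),
\end{equation}
is an unbiased tree estimator of $Q^\star(s,a)$ with variance at most $C$. It uses at most $C$ samples in expectation. Average $\lceil C\eps^{-2}\rceil$ independent copies.

\emph{Case 2: $R\ge2$ and $p<2R$.} Let $\bar p$ be the midpoint of the interval $(\max\{p,2\},2R)$, and use Lemma \ref{lem:rough}. Then $K$ and $\fS(\eta)$ are constants, and the sum in \eqref{eq:total} is bounded uniformly in $\ell_*$. This gives $C\eps^{-2}$.

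\emph{Case 3: $p\ge2R$.} For $p<\bar p\le p+1$ we have $r-1\ge1/p$, and so $\ell_*\le C\log(4K/\eps)$. The bound \eqref{eq:total} is then at most
\begin{equation}\label{eq:total2}
C\xi^{-C}\,\fS(\eta)\,\eps^{-\bar p/R}\big(\log(1/\eps)\big)^3.
\end{equation}
We apply this twice. First use one round, a fixed root state, $\bar p=p+1$ and the rough estimator of Lemma \ref{lem:rough}. This gives a tree estimator of $V^\star(s)$ with error at most $\eps$ and at most $C\eps^{-p-2}$ expected samples. Projecting it onto $[0,\lambda]$ does not increase the error. Hence rough estimators with $\fS(\eta)\le C\eta^{-p-2}$ exist for all $\eta<1/e$.

Now use these rough estimators, $R$ rounds and $\bar p=p+1/\log(1/\eps)$. Then $1/\xi\le C\log(1/\eps)$, $\fS(\eta)\le C\xi^{-C}$ and $\eps^{-\bar p/R}\le e\,\eps^{-p/R}$. So \eqref{eq:total2} is at most $C\eps^{-p/R}(\log(1/\eps))^C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
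Part (i) follows from Theorems \ref{thm:lower} and \ref{thm:upper}, because $\max\{2,p/R\}=2$ exactly when $R\ge p/2$. For (ii), the estimator \eqref{eq:unbiased} settles the case $p<2$. If a non-adaptive estimator with the stated properties existed for $p>2$, averaging independent copies would give $\fC_1(\eps)=\mathcal O(\eps^{-2})$. This contradicts Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion and Future Work}

The optimal accuracy exponent for entropy-regularized MDPs on Polish spaces is $\max\{2,p/R\}$ when costs are evaluated in $R$ rounds. The case $R=1$ marks the limit of non-adaptive methods, including the MLMC estimators of \cite{MRZ}. Such methods can be polynomial without any contraction condition, and they can reach the Monte Carlo rate when $p<2$. Under weak regularization their exponent must grow like $1/\tau$, and removing this loss takes $\lceil p/2\rceil$ rounds.

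Our results concern the dependence on $\eps$ for fixed $\gamma$ and $\tau$. The constants in Theorem \ref{thm:upper} are large, and we make no claim about practical performance. We have not determined their optimal dependence on $\gamma$ and $\tau$, or whether the logarithmic factors are needed when $p\ge2R$.

\appendix

\section{Proofs of Technical Results}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:p}]
By \eqref{eq:Fprime}, $F$ increases strictly from $-\infty$ to $+\infty$ on $(0,\lambda)$.

(i) The supremum of $y-x$ over admissible pairs is $\lambda$. So the numerator in \eqref{eq:p} is positive somewhere if and only if $\lambda+\log\gamma>0$. Where it is positive, it is at most $\lambda$, and we have $y\ge\log(1/\gamma)$ and $x\le\gamma\lambda$. On this set the denominator tends to infinity uniformly as $x\to0$ or $y\to\lambda$. A positive supremum is therefore attained on a compact set of admissible pairs.

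(ii) Let $\lambda=3/2+\log4$. At $x=3/2$, the convex function $F'$ has value $2/3+1/3=1$ and derivative $-4/9+4/9=0$. Hence $F'\ge1$. Since \eqref{eq:Fprime} decreases in $\lambda$, the same holds for all smaller $\lambda$. The ratio in \eqref{eq:p} is then at most
\[
\frac{(y-x+\log\gamma)_+}{y-x}\le\Big(1+\frac{\log\gamma}{\lambda}\Big)_+<1.
\]

(iii) Put $t=x/y\le\gamma$. We have $F(y)-F(x)\ge\log(1/t)$ and $y-x\le\lambda(1-t)$. The function $(1-t)/\log(1/t)=\int_0^1t^u\diff u$ is increasing. Hence $p-1\le\lambda(1-\gamma)/\log(1/\gamma)=p_0$. Conversely, take $y=\lambda-\sqrt\lambda$ and $x=\gamma y$. As $\lambda\to\infty$, the denominator tends to $\log(1/\gamma)$ and the numerator is $(1+o(1))(1-\gamma)\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rough}]
We use the nested estimator of \cite{Kearns,MRZ}. Let $V_0=0$ and $V_n=-\log\int e^{-c-\gamma PV_{n-1}}\diff\mu$, so that $\|V_n-V^\star\|_\infty\le\gamma^n\lambda$. For $M\in\N^*$ let $\hat V_0=0$ and
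\[
\hat V_n(s)=-\log\frac1M\sum_{k=1}^M\exp\Big(-c(s,A_k)-\frac\gamma M\sum_{i=1}^M\hat V_{n-1}^{k,i}(S_{k,i})\Big).
\]
Here $A_k\sim\mu$, $S_{k,i}\sim P(\cdot|s,A_k)$, and the $\hat V^{k,i}_{n-1}$ are copies of $\hat V_{n-1}$, all with fresh randomness. This is a tree estimator with values in $[0,\lambda]$, and its size depends only on $n$ and $M$.

Let $e_n=\sup_s\E|\hat V_n(s)-V_n(s)|$. Each inner average differs from $PV_{n-1}(s,A_k)$ by at most $e_{n-1}+\lambda M^{-1/2}$ in $L^1$. The map $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\lambda]$, the average over actions adds an error of at most $M^{-1/2}$, and $\log$ is $L$-Lipschitz on $[e^{-\lambda},1]$. Therefore
\[
e_0=0,\qquad e_n\le L\big(e_{n-1}+(\lambda+1)M^{-1/2}\big).
\]
Choose $n$ with $\gamma^n\lambda\le\eta/2$, and then $M$ so large that this recursion gives $e_n\le\eta/2$.
\end{proof}

\end{document}
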